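# ALMOST EVERYWHERE CONVERGENCE OF GREEDY EXPANSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a greedy expansion in $L_2$ with respect to an arbitrary dictionary $\mathcal D$ converges almost everywhere. For the Weak Greedy Algorithm with weakness sequence $\{t_m\}$ and parameter $b\in(0,1]$, we prove that $t_m^{-1}\log^2m$ is a Weyl multiplier. It is exact if $t_m$ is nonincreasing and $m^\delta t_m$ is eventually nondecreasing for some $\delta<\frac12$. In particular, the Pure Greedy Algorithm obeys the Menshov–Rademacher theorem and converges almost everywhere on $A_1(\mathcal D)$.

For nonincreasing $\{t_m\}$ with $\sum t_m^2/m<\infty$, we find necessary and sufficient conditions for almost everywhere convergence, and for almost everywhere Cesàro summability, on $A_1(\mathcal D)$ for all dictionaries. Unlike the condition for norm convergence, they depend on $b$. When $t_m=\gamma/\ln m$ for large $m$, they read $(2-b)\gamma>6$ and $(2-b)\gamma>2$, respectively.

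## 1. Introduction

A dictionary in a real Hilbert space $H$ is a set $\mathcal D$ of unit vectors with dense span. The closed convex hull of $\pm\mathcal D$ is denoted by $A_1(\mathcal D)$. Given a series

$$f\sim\sum_{m=1}^\infty c_m\varphi_m,\qquad \varphi_m\in\mathcal D,\tag{1}$$

we write

$$f_m:=f-\sum_{j=1}^m c_j\varphi_j,\qquad a_m:=\|f_m\|^2,\qquad d_m:=\sup_{g\in\mathcal D}|\langle f_m,g\rangle|.$$

Our series come from the following algorithm.

> **Algorithm 1: Weak Greedy Algorithm with parameter $b$ (WGA($b$))**
>
> **Input:** $f$, $\mathcal D$, $\tau=\{t_m\}$ with $t_m\in(0,1]$, $b\in(0,1]$.
>
> **For** $m\ge1$:
>
> - take any $\varphi_m\in\mathcal D$ with $|\langle f_{m-1},\varphi_m\rangle|\ge t_md_{m-1}$;
> - put $c_m:=b\langle f_{m-1},\varphi_m\rangle$ and $f_m:=f_{m-1}-c_m\varphi_m$.

Any admissible sequence of choices is called a *realization*. The case $t_m\equiv1$ is denoted by PGA($b$), and PGA(1) is the Pure Greedy Algorithm. Every realization satisfies

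$$a_{m-1}-a_m=\frac{2-b}{b}\,c_m^2\ge c_m^2.\tag{2}$$

Convergence in norm is well studied. For $b=1$ and nonincreasing $\tau$, it holds for all $f$ and $\mathcal D$ exactly when $\sum t_m/m=\infty$ (Temlyakov, 2000; Livshitz and Temlyakov, 2001). Novikov (2026) gave a closed-form criterion for general $\tau$. Spivak and Temlyakov (2026) proposed studying such criteria on $A_1(\mathcal D)$.

For $f\in A_1(\mathcal D)$ and constant $\tau$, one has $\|f_m\|=O(m^{-r})$ with some $r>0$ (DeVore and Temlyakov, 1996; Temlyakov, 2007). For PGA(1), Sil′nichenko (2004) obtained $r=0.182\ldots$, and Klusowski and Siegel (2023) showed that this exponent is sharp. Nelson and Temlyakov (2012) proved that PGA($b$) with small $b$ passes the exponent $\frac14$.

When $H=L_2(\mu)$, the exponent $\frac14$ has a pointwise meaning. We have

$$\|f_{m-1}^2-f_m^2\|_{L_1}\le2|c_m|\,\|f_{m-1}\|,$$

and by (2) these quantities are summable if $\|f_m\|=O(m^{-r})$ with $r>\frac14$. So the Nelson–Temlyakov theorem implies that, for small $b$, the expansion of $f\in A_1(\mathcal D)$ converges almost everywhere (a.e.). The argument is unavailable for the Pure Greedy Algorithm itself. This suggests the following question, which we have not found in the literature.

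**Problem 1.1.** *When does a greedy expansion with respect to an arbitrary dictionary converge almost everywhere? Does the answer depend on $b$?*

Two earlier results are relevant. The Menshov–Rademacher theorem says that an orthogonal series converges a.e. if $\sum c_m^2\log^2m<\infty$, and that this Weyl multiplier $\log^2m$ cannot be lowered (see Kashin and Saakyan, 1989, Chapter 8). The closest result for nonorthogonal expansions that we know is due to Galatenko, Lukashenko and Sadovnichii (2016). They obtained the multiplier $\sqrt m$ for norm-convergent orthorecursive expansions, a class that includes the norm-convergent expansions of WGA(1). Their condition also corresponds to the exponent $\frac14$.

We show that the greedy choice restores the multiplier of orthogonal series. Throughout, $\log=\log_2$ and

$$W_m:=\frac{\log^2(m+1)}{t_m}.$$

**Theorem 1.2.** *Let $\mathcal D$ be any dictionary in $L_2(\mu)$. If a realization of WGA($b$) satisfies $\sum c_m^2W_m<\infty$, then the series (1) converges a.e. and in norm. If also $\sum t_m=\infty$, its sum is $f$.*

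**Corollary 1.3.** *Let $\tau$ be constant. If $\|f_m\|=O(m^{-r})$, then for each $\varepsilon>0$*

$$f_m(x)=o\big(m^{-r}\log^{3/2+\varepsilon}m\big)\quad\text{a.e.}$$

*In particular, for every $b\in(0,1]$, the expansion of any $f\in A_1(\mathcal D)$ converges to $f$ a.e.*

Neither the logarithm nor the factor $1/t_m$ can be improved.

**Theorem 1.4.** *Let $b\in(0,1]$. Suppose that $\tau$ is nonincreasing and that $m^\delta t_m$ is eventually nondecreasing for some $\delta\in[0,\frac12)$. Let $0\le w_m=o(W_m)$. Then there are a dictionary in $L_2(0,1)$, a function $f$ and a realization of WGA($b$) such that*

$$\|f_m\|\to0,\qquad \sum_m c_m^2w_m<\infty,\qquad \sup_m|f_m(x)|=\infty\ \text{ a.e.}$$

Our main result determines, for a class of weakness sequences containing the critical range $t_m\asymp1/\log m$, when the algorithm converges a.e. on $A_1(\mathcal D)$. Put

$$E_m:=\exp\Big(-\Big(1-\frac b2\Big)\sum_{k=1}^m\frac{t_k}{k}\Big).$$

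**Theorem 1.5.** *Let $b\in(0,1]$, and let $\tau$ be nonincreasing with $\sum t_m^2/m<\infty$. Consider all realizations of WGA($b$), for all dictionaries $\mathcal D\subset L_2(0,1)$ and all $f\in A_1(\mathcal D)$.*

(a) *All of the expansions converge to $f$ a.e. if and only if*

$$\sum_{m=1}^\infty\frac{E_m\log^2m}{m}<\infty.$$

(b) *All of the expansions are $(C,1)$-summable to $f$ a.e. if and only if*

$$\sum_{m=1}^\infty\frac{E_m}{m}<\infty.$$

*If the series in* (a), *respectively* (b), *diverges, then some expansion has a.e. unbounded partial sums, respectively $(C,1)$ means.*

For example, let $t_m=4/\ln m$ for large $m$. The algorithm converges in norm on $A_1(\mathcal D)$ for every $b$, but a.e. convergence is guaranteed exactly when $b<\frac12$. We do not obtain a criterion for all nonincreasing $\tau$.

Section 2 proves Theorem 1.2 and Corollary 1.3. Section 3 proves Theorem 1.4, and Section 4 proves Theorem 1.5.

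## 2. Almost everywhere convergence of WGA($b$)

The two lemmas of this section hold for every series (1), greedy or not. Put

$$\omega_m:=c_m^2+2|c_m|d_{m-1},\qquad \omega(k,l):=\sum_{k<m\le l}\omega_m.$$

**Lemma 2.1.** *For $k<l$ we have $\|f_k-f_l\|^2\le4\,\omega(k,l)$.*

The proof localizes the comparison of residuals used by Jones (1987). Inequalities of this form for products of projections appear in Sakai (1995).

*Proof.* Since $a_m-a_{m-1}=c_m^2-2c_m\langle f_{m-1},\varphi_m\rangle$, we have $|a_m-a_{m-1}|\le\omega_m$. Choose $n\in\{k,\dots,l-1\}$ minimizing $d_n$. Then

$$\|f_k-f_n\|^2=a_k-a_n+2\langle f_n,f_n-f_k\rangle\le\omega(k,n)+2d_n\sum_{k<m\le n}|c_m|\le2\,\omega(k,n).$$

The same computation gives $\|f_l-f_n\|^2\le2\,\omega(n,l)$. It remains to use $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$. $\square$

With this substitute for orthogonality, Rademacher's dyadic argument applies (compare Móricz, 1976).

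**Lemma 2.2.** *In $L_2(\mu)$, for $j\ge0$,*

$$\Big\|\max_{2^j\le m\le2^{j+1}}|f_m-f_{2^j}|\Big\|^2\le4(j+1)^2\,\omega(2^j,2^{j+1}).\tag{3}$$

*If $\sum\omega_m\log^2(m+1)<\infty$, then $f_m$ converges a.e. and in norm.*

*Proof.* Each interval $(2^j,m]$ is a disjoint union of dyadic subintervals of $(2^j,2^{j+1}]$, with at most one from each of the $j+1$ levels. Hence, pointwise,

$$\max_m|f_m-f_{2^j}|^2\le(j+1)\sum_{(k,l]}|f_k-f_l|^2,$$

where the sum runs over all these dyadic subintervals. Integrating and applying Lemma 2.1 gives (3).

Under the stated condition, the right sides of (3) are summable. So the maxima tend to zero a.e. and in norm. Moreover, by the Cauchy–Schwarz inequality,

$$\sum_j\|f_{2^{j+1}}-f_{2^j}\|\le2\sum_j\omega(2^j,2^{j+1})^{1/2}<\infty.$$

Thus $f_{2^j}$ converges a.e. and in norm, and so does $f_m$. $\square$

*Proof of Theorem 1.2.* The greedy choice gives $d_{m-1}\le|c_m|/(bt_m)$. Therefore

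$$\omega_m\le\frac{3c_m^2}{bt_m}\le\frac3{t_m}(a_{m-1}-a_m),\tag{4}$$

and Lemma 2.2 shows that $f_m$ has a limit $f_\infty$. Then $d_m\to\sup_{g\in\mathcal D}|\langle f_\infty,g\rangle|$, while

$$b^2\sum t_md_{m-1}^2\le\sum c_m^2/t_m<\infty.$$

If $\sum t_m=\infty$, the limit of $d_m$ must be zero, and so $f_\infty=0$. $\square$

*Proof of Corollary 1.3.* Let $f_j^*:=\max_{2^j\le m\le2^{j+1}}|f_m|$. By (3) and (4),

$$\|f_j^*\|\le C(j+1)\|f_{2^j}\|\le C(j+1)2^{-jr}.$$

Hence $\sum_{j\ge1}(2^{jr}j^{-3/2-\varepsilon}f_j^*)^2$ is integrable, and its terms tend to zero a.e. The last assertion follows from the power rates on $A_1(\mathcal D)$ quoted in Section 1. $\square$

**Remark 2.3.** Lemma 2.2 also applies to prescribed coefficients. If $c_m>0$ and $\langle f_{m-1},\varphi_m\rangle=d_{m-1}$, then $\omega_m=2c_m^2+a_{m-1}-a_m$. For $c_m=m^{-3/4}$ and $f\in A_1(\mathcal D)$, the errors decay at a power rate (Nelson and Temlyakov, 2012, Theorem 1.3). Summation by parts then shows that this expansion also converges to $f$ a.e.

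## 3. Exactness of the Weyl multiplier

We construct our examples in an abstract Hilbert space $H$ and afterwards turn their elements into functions. Let $U:H\to L_2(0,1)$ be a linear isometric embedding. Adding an orthonormal basis of $(UH)^\perp$ to $U\mathcal D$ gives a dictionary in $L_2(0,1)$. The map $U$ preserves realizations and membership in $A_1$.

To choose $U$ we use Menshov's lemma (Kashin and Saakyan, 1989, Chapter 8). There is an absolute constant $K$ such that, for every $n$, some orthonormal system $\psi^n_1,\dots,\psi^n_n$ on $(0,1)$ satisfies

$$\max_{j\le n}\Big|\sum_{i\le j}\psi^n_i\Big|\ge K^{-1}\sqrt n\,\log(n+1)\tag{5}$$

on a set of measure at least $1/K$. The next lemma is a variant of the gluing of such systems by Menshov and by Tandori (1957).

**Lemma 3.1.** *Let $Y$ be a bounded countable subset of a separable Hilbert space $H$. Let $\{e_{\nu,i}:\nu\ge1,\ 1\le i\le n_\nu\}$ be orthonormal, and let $P_\nu$ be the orthogonal projection onto the span of the $\nu$th block. Suppose that for every $\nu$ and $j\le n_\nu$ there is $y\in Y$ with*

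$$P_\nu y=\sigma\sum_{i\le j}e_{\nu,i}\quad\text{for some }\sigma\ge\sigma_\nu>0.$$

*If $\sum_\nu\sigma_\nu^2n_\nu\log^2(n_\nu+1)=\infty$, then there is a linear isometric embedding $U:H\to L_2(0,1)$ with $\sup_{y\in Y}|Uy|=\infty$ a.e.*

*Proof.* Choose $\Lambda_\nu\to\infty$ so slowly that the numbers

$$p_\nu:=\min\{1,\ \Lambda_\nu^{-2}\sigma_\nu^2n_\nu\log^2(n_\nu+1)\}$$

have infinite sum. Regard $(0,1)$ as a probability space carrying independent uniform variables $\xi_\nu\in(0,1)$ and symmetric signs $r_\nu$. Put

$$Ue_{\nu,i}:=r_\nu\,p_\nu^{-1/2}\,\psi_i^{n_\nu}(\xi_\nu/p_\nu)\,\mathbf 1_{\{\xi_\nu<p_\nu\}}.$$

Complete the system to an orthonormal basis of $H$ by one-element blocks, and map these to further independent signs. This defines an isometric embedding.

The variables $Z_\nu:=\sup_{y\in Y}|UP_\nu y|$ are independent. They are finite a.e., because $Y$ is bounded and the blocks are finite. For the original blocks, (5) gives

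$$\mathbb P(Z_\nu\ge\Lambda_\nu/K)\ge p_\nu/K.$$

By the Borel–Cantelli lemma, $\sup_\nu Z_\nu=\infty$ a.e.

Let $Z:=\sup_{y\in Y}|Uy|$. For a finite set $Y'\subset Y$, the vectors $(UP_\nu y)_{y\in Y'}$ are independent and symmetric in $\ell_\infty(Y')$, and their sum over all blocks is $(Uy)_{y\in Y'}$. Apply Lévy's inequality (Ledoux and Talagrand, 1991, Proposition 2.3) and let $Y'$ increase to $Y$. For every $\lambda$ we get

$$1=\mathbb P\big(\sup_\nu Z_\nu>\lambda\big)\le2\,\mathbb P(Z>\lambda).$$

Hence $\mathbb P(Z=\infty)\ge\frac12$. Since each $Z_\nu$ is finite, this is a tail event, and its probability is $1$. $\square$

*Proof of Theorem 1.4.* If $\lim t_m>0$, we may replace $\tau$ by $\{1\}$. So assume that $t_m\equiv1$ or $t_m\to0$. Below, constants depend only on $\tau$ and $b$. The assumptions on $\tau$ give

$$t_M\ge C^{-1}M^{-\delta},\qquad\sum_{m\le M}t_m^2\asymp Mt_M^2,\qquad W_{jM}\le CjW_M\quad(j,M\ge1).\tag{6}$$

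Fix $\varepsilon_m\downarrow0$ with $w_m\le\varepsilon_mW_m$.

**The dictionary.** We choose integers $M_0<M_1<\cdots$ successively and put

$$N_k:=\Big\lceil2\sum_{m\le M_k}t_m^2\Big\rceil,\qquad\alpha_k:=(N_kW_{M_k})^{-1/2}.$$

By (6), $N_k\le2M_k$, $\log(N_k+1)\asymp\log M_k$ and $\log(1/\alpha_k)\le C\log M_k$. We take $M_k$ so large that

$$\alpha_k<\alpha_{k-1},\qquad W_{M_k}\ge2^k,\qquad\varepsilon_{N_k}\le2^{-k},\qquad2\sum_{i<k}N_i\le N_k,$$

and that the further requirements below are met.

The space $H$ is an orthogonal sum of finite-dimensional subspaces, called cells. Generation $k$ consists of $2N_k$ cells of dimension $L_k+1$. Here $L_k:=1$ if $t_m\equiv1$, and $L_k:=\lfloor1/(64t_{M_k})\rfloor\ge1$ otherwise.

The dictionary is the union of the unit spheres of the cells. Thus $d_m$ is the largest length of a component of $f_m$. Let $f$ have a component of length $\alpha_k$ in every cell of generation $k$. Then $\|f\|^2=2\sum_k1/W_{M_k}<\infty$.

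The realization proceeds in stages. Stage $k$ starts after $T_k\le M_k$ steps. At that moment, generations $k,k+1,\dots$ are untouched and all components have length at most $\alpha_k$. No step lengthens a component, so $d_m\le\alpha_k$ throughout the stage.

Stage $0$ consists only of the cleaning described below. For a stage $k\ge1$ we drop the index $k$. Select $N$ working cells of generation $k$, and give the $i$th an orthonormal basis $e_{i,0},\dots,e_{i,L}$ in which its component is $\alpha e_{i,0}$.

**Case (A): $t_m\equiv1$.** Choose $e_{1,0},\dots,e_{N,0}$ in turn. These are exact greedy steps. They produce the differences of residuals $b\alpha\sum_{i\le j}e_{i,0}$ for $j\le N$.

**Case (B): $t_m\to0$.** Stage $0$ takes at least $2N_0$ steps. Taking $M_0$ large, we may therefore assume $t_m\le\frac12$ after it.

First we wait until step $M$. At each step $m\le M$ of the stage, take the longest component $x$ among the other $N$ cells of generation $k$. Choose a unit vector $\varphi_m$ in its cell with $\langle x,\varphi_m\rangle=t_m\alpha$. These steps reduce the squared norm by at most $\alpha^2\sum_{m\le M}t_m^2\le N\alpha^2/2$ in total. Hence $\|x\|\ge\alpha/\sqrt2$ at each of them, and such a $\varphi_m$ exists.

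Next we rotate the working components. Let $x$ be a component, $v\perp x$ a unit vector in its cell, and

$$\varphi=\sin\beta\,\frac{x}{\|x\|}-\cos\beta\;v.$$

A step with $\varphi$ multiplies $\|x\|^2$ by $1-b(2-b)\sin^2\beta$ and turns $x$ towards $v$ through the angle

$$\chi(\beta)=\arctan\frac{b\sin\beta\cos\beta}{1-b\sin^2\beta}\sim b\beta\qquad(\beta\to0).$$

Put $t:=t_M$, which we may assume small. By continuity, there is $\beta\in[3t,4t]$ such that $Q:=\pi/(2\chi(\beta))$ is an integer. Also $Q\le1/(bt)$ and $\sin\beta\ge2t$.

Make $L$ passes. In pass $\ell$, for $i=1,\dots,N$ in turn, use $Q$ steps to turn the $i$th component from the direction $e_{i,\ell-1}$ to the direction $e_{i,\ell}$. At all times,

$$\|x\|^2\ge\alpha^2(1-32bt^2LQ)\ge\alpha^2/2.$$

Thus $\langle x,\varphi\rangle\ge t\alpha\ge t_md_{m-1}$, and the steps are admissible. Their number is $NLQ\le CN/t^2\le CM$.

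Just before pass $\ell$, the residual is orthogonal to the block $\{e_{i,\ell}\}_{i\le N}$. After $j$ components have been turned, its projection onto the span of that block is $\sigma\sum_{i\le j}e_{i,\ell}$ with $\sigma\ge\alpha/2$.

**Cleaning.** In both cases, end the stage by making exact greedy steps until every component has length at most $\alpha_{k+1}$. Only the at most $3N$ cells of generations $0,\dots,k$ take part. After $3Nj$ such steps, their components have length at most $(1-b)^j\alpha$.

It follows that $T_{k+1}\le CM_k\log M_{k+1}$, which is at most $M_{k+1}$ if $M_{k+1}$ is large. Also $T_{k+1}\ge N_k$, since every cell of generation $k$ has been used. At the end of stage $k$,

$$\|f_m\|^2\le3N_k\alpha_{k+1}^2+2\sum_{i>k}N_i\alpha_i^2\le5\sum_{i>k}2^{-i}.$$

Hence $\|f_m\|\to0$.

**Combining the estimates.** The steps of stage $k\ge1$ before cleaning have indices at most $CM$. By (2), their squared coefficients sum to at most $2N\alpha^2$. For $j\ge0$, the $(j+1)$st group of $3N$ cleaning steps has indices at most $C(j+1)M$, and coefficients at most $\alpha(1-b)^j$. By (6),

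$$\sum_{T_k<m\le T_{k+1}}c_m^2W_m\le CN\alpha^2W_M=C.$$

Since $\varepsilon_m\le2^{1-k}$ during stage $k$, we obtain $\sum c_m^2w_m<\infty$.

Finally, apply Lemma 3.1 to the set of all differences of residuals. Each stage supplies $L$ blocks with $n_\nu=N$ and $\sigma_\nu=b\alpha/2$. Their contribution to the series in that lemma is

$$\frac{b^2}{4}L\alpha^2N\log^2(N+1)\asymp\frac{\log^2M}{t_MW_M}\asymp1.$$

The series diverges. So, after the embedding, the residuals are unbounded a.e. $\square$

## 4. Convergence on $A_1(\mathcal D)$

We need two auxiliary facts about norms. The first is obtained from the inequalities in Temlyakov's (2007) proof of the rate for WGA($b$). That rate itself gives no decay when $t_m\asymp1/\log m$, so we sum the inequalities differently.

**Lemma 4.1.** *Under the assumptions of Theorem 1.5, every realization with $f\in A_1(\mathcal D)$ satisfies $a_m\le C(\tau,b)E_m$.*

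*Proof.* Put $B_m:=1+\sum_{k\le m}|c_k|$ and $\theta_k:=(1-\frac b2)t_k$. Inequalities (7) and (8) of Nelson and Temlyakov (2012) state that

$$\frac{a_k}{B_k^2}\le\Big(1+b(2-b)\sum_{j\le k}t_j^2\Big)^{-1},\qquad a_k\le a_{k-1}\Big(1-\frac{2\theta_k|c_k|}{B_{k-1}}\Big).$$

We may assume $a_m>0$. For $k\le m$, let $x_k:=-\ln a_k\ge0$ and $y_k:=x_k+2\ln B_k$. The first inequality gives

$$y_k\ge z_k:=\ln(bkt_k^2)\qquad(k\ge1).$$

The second gives $x_k-x_{k-1}\ge2\theta_k\ln(B_k/B_{k-1})$, that is,

$$x_k-x_{k-1}\ge\eta_k(y_k-y_{k-1}),\qquad\eta_k:=\frac{\theta_k}{1+\theta_k}.$$

The sequence $\eta_k$ is nonincreasing, and $y_0=x_0\ge0$. Summing by parts twice,

$$x_m\ge\sum_{k=1}^{m-1}(\eta_k-\eta_{k+1})y_k+\eta_my_m\ge\eta_1z_1+\sum_{k=2}^m\eta_k(z_k-z_{k-1}).$$

Now use

$$z_k-z_{k-1}\ge\frac1k-\frac{2(t_{k-1}-t_k)}{t_k},\qquad\theta_k-t_k^2\le\eta_k\le t_k.$$

These give $x_m\ge\sum_{k\le m}\theta_k/k-C(\tau,b)$. $\square$

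*Proof of sufficiency in Theorem 1.5.* (a) The condition implies $E_m\to0$, and hence $a_m\to0$. The sequence $W_m$ is nondecreasing. Put $W_0:=0$ and $E_0:=1$. By (2), Lemma 4.1 and two summations by parts,

$$\sum_mc_m^2W_m\le\sum_ma_{m-1}(W_m-W_{m-1})\le C\sum_m(E_{m-1}-E_m)W_m.$$

Since $E_{m-1}-E_m\le E_{m-1}t_m/m$, the right side is finite. Theorem 1.2 gives a.e. convergence, and the limit is $f$ because $a_m\to0$.

(b) By Lemma 4.1, $\sum_mf_m(x)^2/m<\infty$ a.e. Kronecker's lemma gives $M^{-1}\sum_{m\le M}f_m(x)^2\to0$ a.e. Hence $M^{-1}\sum_{m\le M}f_m(x)\to0$ a.e. $\square$

For necessity, we need a realization that is as slow as Lemma 4.1 allows and whose residuals contain the partial sums of an orthonormal system. In $L_2(-\frac23,\infty)$ define

$$F_s(x):=\min\{1,\max\{s-x,0\}\},\qquad s\ge1.$$

Then $\|F_s\|^2=s$ and $\int F_s=s+\frac16$.

**Lemma 4.2.** *Under the assumptions of Theorem 1.5, there are a separable Hilbert space $H\supset L_2(-\frac23,\infty)$, a dictionary $\mathcal D\subset H$, an element $f\in A_1(\mathcal D)$ and a realization of WGA($b$) such that, for some $m_0$ and $C$,*

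$$f_m=\sqrt{a_m/s_m}\;F_{s_m},\qquad a_m\ge E_m/C\qquad(m\ge m_0).$$

*Here $s_m=1+h_1+\dots+h_m$, the $h_m$ decrease to zero, and $h_m\ge\frac b2m^{-1/3}$. The components of $f_0,\dots,f_{m_0}$ in $L_2(-\frac23,\infty)$ have bounded support.*

Spreading the residual over more and more coordinates is the mechanism of the lower estimates of Livshitz and Temlyakov (2001, 2003). The device of two atoms that places $f$ in $A_1(\mathcal D)$ is similar to one in Klusowski and Siegel (2023). The sliding profile $F_s$ lets us keep the exact factor $1-\frac b2$.

*Proof.* The assumptions imply $t_m\to0$. Put

$$\kappa_m:=t_m+12t_m^2+m^{-1/3},\qquad h_m:=b\kappa_m/2.$$

Then $\kappa_m\downarrow0$ and $\sum(\kappa_m-t_m)/m<\infty$. Fix $m_0$ such that $\kappa_m\le\frac1{12}$ and $bm\kappa_m^2\ge6$ for $m\ge m_0$. For $m>m_0$ we have

$$s_{m-1}\ge mh_m,\qquad 1/s_{m-1}\le\kappa_m/3.\tag{7}$$

**One step.** Fix $m>m_0$ and write $s=s_{m-1}$, $h=h_m$, $\kappa=\kappa_m$. The function $\Delta:=(F_{s+h}-F_s)/h$ is a nonnegative trapezoid supported on $[s-1,s+h]$, with

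$$\int\Delta=1,\qquad\|\Delta\|^2=1-h/3.$$

Expanding $\|F_s+h\Delta\|^2=s+h$ gives

$$p:=\langle F_s,\Delta\rangle=\tfrac12(1-h\|\Delta\|^2)\in\big[\tfrac{1-h}2,\tfrac12\big].$$

For $q\in[0,\kappa/2]$, put $\lambda:=(p+q)/s$ and $v:=\lambda F_s-\Delta$. Then $\langle F_s,v\rangle=q$. By (7) and $h\le\kappa/2$,

$$\|v\|^2=1-\frac h3-\frac{p^2-q^2}{s}\in\Big[1-\frac\kappa4,\,1\Big].\tag{8}$$

By the intermediate value theorem, we can fix $q\in(0,\kappa/2]$ with

$$q(1+h\lambda)=\frac\kappa2\|v\|^2.\tag{9}$$

Since $h\lambda\le\kappa/4$, this root satisfies

$$q\ge\frac\kappa2\Big(1-\frac\kappa2\Big).\tag{10}$$

Define $\varphi_m:=v/\|v\|$. By (9),

$$F_s-b\langle F_s,\varphi_m\rangle\varphi_m=F_s-\frac{h}{1+h\lambda}\,v=\frac{F_{s+h}}{1+h\lambda}.\tag{11}$$

So a step with $\varphi_m$ takes a positive multiple of $F_{s_{m-1}}$ to a positive multiple of $F_{s_m}$.

**Inner products.** We claim that

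$$|\langle F_y,\varphi_m\rangle|\le\begin{cases}\frac12+\kappa_m,&1\le y\le s_{m-1},\\[2pt]\frac12,&y\ge s_{m-1}.\end{cases}\tag{12}$$

If $y\le s$, then $0\le F_y\le F_s$. Both $\lambda\langle F_y,F_s\rangle$ and $\langle F_y,\Delta\rangle$ therefore lie in $[0,p+q]$. By (8),

$$|\langle F_y,\varphi_m\rangle|\le\frac{1+\kappa}{2(1-\kappa/4)}\le\frac12+\kappa.$$

If $y\ge s$, then $\langle F_y,F_s\rangle\in[s,s+\frac16]$ and $\langle F_y,\Delta\rangle\in[p,1]$. Hence

$$-(1-p-q)\le\langle F_y,v\rangle\le q+\lambda/6\le\kappa.$$

By (10),

$$1-p-q\le\tfrac12\big(1-\tfrac\kappa2+\tfrac{\kappa^2}2\big)\le\tfrac12\big(1-\tfrac\kappa4\big).$$

So $|\langle F_y,v\rangle|\le\frac12(1-\frac\kappa4)\le\frac12\|v\|$, which proves (12).

**The dictionary.** Let $F:=F_{s_{m_0}}$. Adjoin to the space a unit vector $z$ orthogonal to $L_2(-\frac23,\infty)$, and put

$$g_\pm:=\epsilon F\pm(1-\epsilon^2s_{m_0})^{1/2}z,\qquad\epsilon:=\frac1{4s_{m_0}}.$$

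These are unit vectors whose span contains $F$, and $|\langle F_y,g_\pm\rangle|\le\frac12$ for all $y\ge1$. Let $\mathcal D$ consist of $g_\pm$, the $\varphi_m$ with $m>m_0$, and an orthonormal basis of the orthogonal complement of their span. By (11), each $F_{s_m}$ with $m\ge m_0$ is orthogonal to the added basis.

Since $\kappa_m$ is decreasing, (12) gives

$$\sup_{g\in\mathcal D}|\langle F_{s_{m-1}},g\rangle|\le\tfrac12+\kappa_m\qquad(m>m_0).$$

Together with (10), this shows that

$$\frac{\langle F_{s_{m-1}},\varphi_m\rangle}{\sup_{g\in\mathcal D}|\langle F_{s_{m-1}},g\rangle|}\ge\frac{\kappa_m(1-\kappa_m/2)}{1+2\kappa_m}\ge\kappa_m-3\kappa_m^2\ge t_m.$$

The last inequality holds because $\kappa-3\kappa^2$ increases on $[0,\frac16]$, $\kappa_m\ge t_m+12t_m^2$, and $t_m+12t_m^2\le2t_m$. Thus, if $f_{m_0}=F$, all subsequent choices $\varphi_m$ are admissible.

By (7), (8) and (9), these steps satisfy

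$$1-\frac{a_m}{a_{m-1}}=\frac{b(2-b)q^2}{s\|v\|^2}\le\frac{b(2-b)\kappa_m^2}{4s_{m-1}}\le\Big(1-\frac b2\Big)\frac{\kappa_m}{m}.$$

Multiplying over $m$ and using $\sum(\kappa_m-t_m)/m<\infty$ gives $a_m\ge E_m/C$.

**The first $m_0$ steps.** If $b=1$, adjoin $m_0$ new orthonormal vectors $z_i$ to the space and to $\mathcal D$, and take $f:=F+\|F\|\sum_iz_i$. Then $m_0$ exact greedy steps lead to $F$.

Suppose $b<1$. Since $s_m\to\infty$, we have $\langle F,\varphi_m\rangle\to0$. So $\langle F,g\rangle$ attains its maximum $d>0$ at some $g\in\pm\mathcal D$. This $g$ is one of $\pm g_\pm$, $\pm\varphi_m$. For every $\rho\ge0$, it is an exact greedy choice for $F+\rho g$, and the step multiplies the inner product $d+\rho$ by $1-b$. Starting from

$$f:=F+\big((1-b)^{-m_0}-1\big)d\,g,$$

we reach $F$ after $m_0$ steps.

In either case, $f$ is a finite linear combination of elements of $\mathcal D$. Multiplying it by a small constant puts it in $A_1(\mathcal D)$ and changes only $C$. $\square$

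*Proof of necessity in Theorem 1.5.* Take the realization of Lemma 4.2. Choose indices $m_0=m(0)<m(1)<\cdots$ such that the points $y_n:=s_{m(n)}$ satisfy $2\le y_n-y_{n-1}\le3$. The functions

$$e_i:=\mathbf 1_{[y_{i-1},\,y_{i-1}+1]},\qquad i\ge1,$$

are orthonormal. The inner product $\langle F_{y_n},e_i\rangle$ equals $1$ for $i\le n$ and $0$ for $i>n$.

We have $y_n\le Cn$ and $s_m\ge\frac b2m^{2/3}$, so $m(n)\le Cn^{3/2}$. In particular, $2m(2^{\nu+1})\le4^\nu$ for large $\nu$. We use only such $\nu$.

(a) Let the $\nu$th block be $\{e_i:2^\nu<i\le2^{\nu+1}\}$. For $2^\nu<n\le2^{\nu+1}$,

$$P_\nu f_{m(n)}=\sqrt{a_{m(n)}/y_n}\sum_{2^\nu<i\le n}e_i,\qquad\frac{a_{m(n)}}{y_n}\ge\frac{E_{4^\nu}}{C2^\nu}.$$

If $\sum E_m\log^2m/m=\infty$, then $\sum\nu^2E_{4^\nu}=\infty$ by monotonicity of $E_m$. Lemma 3.1, with $Y=\{f_m\}$, $n_\nu=2^\nu$ and $\sigma_\nu^2=E_{4^\nu}/(C2^\nu)$, gives an embedding in which the residuals are unbounded a.e.

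(b) Put

$$\bar f_M:=\frac1M\sum_{m=1}^Mf_m,\qquad u_\nu:=2^{-\nu/2}\sum_{2^\nu<i\le2^{\nu+1}}e_i.$$

The $u_\nu$ are orthonormal. For large $\nu$, we have $\langle f_m,u_\nu\rangle\ge0$ for all $m$.

Let $M:=m(2^{\nu+1})$ and $M\le m\le2M$. Since $h_m$ decreases, $s_m\le2s_M\le C2^\nu$. Therefore

$$\langle f_m,u_\nu\rangle=2^{\nu/2}\sqrt{a_m/s_m}\ge C^{-1}\sqrt{E_{4^\nu}}.$$

Averaging gives $\langle\bar f_{2M},u_\nu\rangle\ge(2C)^{-1}\sqrt{E_{4^\nu}}$.

If $\sum E_m/m=\infty$, then $\sum E_{4^\nu}=\infty$. Apply Lemma 3.1 with $Y=\{\bar f_M\}$ and the one-element blocks $\{u_\nu\}$. After the embedding, the $(C,1)$ means $f-\bar f_M$ are unbounded a.e. $\square$

### 4.1. Logarithmic weakness sequences

Let $\gamma>0$ and $t_m=\min\{1,\gamma/\ln(m+1)\}$. This sequence is nonincreasing, $\sum t_m^2/m<\infty$, and

$$E_m\asymp(\ln m)^{-(2-b)\gamma/2}.$$

Lemma 4.1 and Theorem 1.5 give the following necessary and sufficient conditions, valid for every $b\in(0,1]$.

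| Property of WGA($b$) for all $\mathcal D$ and all $f\in A_1(\mathcal D)$ | Condition |
|---|---|
| convergence in norm | always holds |
| $(C,1)$-summability a.e. | $(2-b)\gamma>2$ |
| convergence a.e. | $(2-b)\gamma>6$ |

In particular, for $3<\gamma\le6$, the algorithm with $b=1$ can diverge almost everywhere on $A_1(\mathcal D)$. With any $b<2-6/\gamma$, it converges almost everywhere on $A_1(\mathcal D)$ for every dictionary.
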